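# THE DIMENSION-FREE SMOOTHNESS THRESHOLD OF UP-EGO WITH MATÉRN KRIGING ON COMPACT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The UP-EGO algorithm minimizes an expensive function by adding a distance penalty to an expected improvement computed from leave-one-out sub-models. It is known to converge when the fitted surrogates are bounded and equicontinuous. For kriging on the designs produced by the algorithm, this assumption is hard to check.

We determine how far it can be relaxed for isotropic Matérn kriging with smoothness $\nu$, fixed covariance parameters and a fixed exploration parameter. If the objective is Hölder of order $\alpha>\max(\nu-1,0)$, the design becomes dense in every compact design space, in every dimension. For every non-integer $\nu>1$ and every $0<\alpha<\nu-1$, we construct an objective of order $\alpha$ and an initial design from which the algorithm never approaches the minimum. The example lives on a countable compact set in high dimension. In particular, the best dimension-free threshold over compact sets for the Matérn 5/2 model is $3/2$.

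**Keywords** Surrogate models, Cross-validation, Kriging, Bayesian optimization

## 1 Introduction

Surrogate-based optimization replaces an expensive function $s$ by an interpolant, which is used to choose the next evaluation. Such a method needs a reason to visit unexplored regions. In EGO [7], the reason is the kriging variance. Vazquez and Bect [13] proved that EGO generates a dense sequence for Matérn-type covariances when $s$ belongs to the reproducing kernel Hilbert space (RKHS), and Bull [2] obtained rates. Yarotsky [17] showed that it can miss the minimum of a smooth function when the covariance is Gaussian.

Ben Salem, Roustant, Gamboa and Tomaso [1] proposed UP-EGO, which needs no Gaussian model. It averages the improvements predicted by the leave-one-out sub-models and adds a multiple of the distance to the design. They proved that the minimizer is adherent to the design when the surrogates are interpolating, bounded and equicontinuous. The general framework of Chen and Lam [3] rests on a related assumption, the local consistency of the predictor.

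For Matérn kriging in dimension $p$, these assumptions are easy to verify when $s$ is in the RKHS. This requires $\nu+p/2$ square-integrable derivatives. Narcowich et al. [10], Wynne et al. [16] and Ehring et al. [4] analyze rougher functions, but their Sobolev-kernel estimates need control of the mesh ratio. An optimizer is free to cluster its points. Kriging may then undershoot the data by an arbitrarily large amount, and a bounded penalty need not be enough to force exploration.

In this paper, we show that the penalty is enough when $s$ is Hölder of order greater than $\max(\nu-1,0)$, whatever the dimension. Our main result is that, for non-integer $\nu>1$, this exponent cannot be lowered in a statement valid for all dimensions and all compact design spaces, which is the setting of [1]. Both results hold for a fixed smoothing parameter and for the design-dependent one recommended in [1].

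The convergence proof uses the orthogonality of successive kriging updates, which is standard in greedy kernel interpolation [9, 15]. The idea of comparing the norm of the interpolant with the spacing of the points comes from Gutmann [5]. The counterexample uses norming sets [6] and a quantitative form of the screening effect [12]. Its amplification step recalls Kahan's triangular matrices [8], which are nearly singular although no pivot is very small.

Section 2 fixes the notations. Section 3 states the convergence theorem and Section 4 the counterexample. Section 5 concludes, and Section 6 contains all the proofs.

## 2 Background and notations

### 2.1 General notation

The design space $\mathbb X\subset\mathbb R^p$ is compact, and $X_n=\{x_1,\dots,x_n\}$ is the design. Distances are Euclidean. We write $\underline d_X(x)$ for the distance from $x$ to $X$, and $\bar d(X)$ for the largest nearest-neighbor distance in $X$. The space $C^\alpha(\mathbb R^p)$ is the usual Hölder space of bounded functions.

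The closed ball of radius $r$ about the origin is $\mathcal B(r)$. We set $\chi_r=\chi(\cdot/r)$, where $\chi$ is smooth, equals $1$ on $\mathcal B(1)$ and vanishes outside $\mathcal B(2)$. The letters $c,C$ denote positive constants.

### 2.2 Kriging

Let $k$ be an isotropic Matérn covariance with smoothness $\nu>0$ and fixed range and variance. Its RKHS $H$ is the Sobolev space $H^{\nu+p/2}(\mathbb R^p)$, with an equivalent norm [14, Corollary 10.13]. The trend is either zero or an unknown constant. Accordingly, $\mathcal H$ denotes $H$ or $H+\mathbb R$, and the norm $\|\cdot\|$ of $H$ is extended so as to ignore constants.

For a design $S$, let $V(S)$ be the Hilbert space of functions of $\mathcal H$ vanishing on $S$. The kriging predictor $\hat s$ is the interpolant orthogonal to $V(S)$. Up to its trend it equals $\sum_{z\in S}\lambda_zk(\cdot-z)$, and $\langle\hat s,g\rangle=\sum\lambda_zg(z)$ for $g\in\mathcal H$.

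Let $\varphi_x\in V(S)$ represent evaluation at $x$. The kriging standard deviation is $P(x)=\|\varphi_x\|$. Adding $x$ to the design adds $(s(x)-\hat s(x))N$ to the predictor, where the *Newton function* $N=\varphi_x/P(x)^2$ satisfies
$$N(x)=1,\qquad \|N\|=1/P(x),\qquad |N(x')|\le P(x')/P(x).\tag{1}$$
Successive updates are orthogonal. We also use two standard facts.

**(F1)** If $0<b<\min(\nu,1)$, then $|g(x)-g(x')|\le C\|g\|\,|x-x'|^b$. If $\nu>1$ is not an integer, then $\|\nabla g\|_{C^{\nu-1}}\le C\|g\|$.

**(F2)** Let $r\le1$. If $g$ is supported in $J$ balls of radius $O(r)$ and its derivatives of each order $j\geq 0$ are $O(r^{-j})$, then $\|g\|=O(\sqrt J\,r^{-\nu})$.

The first is the Sobolev embedding. The second follows by interpolating between integer Sobolev norms.

### 2.3 The UP-EGO algorithm

The master model $\hat s_n$ is built on $X_n$, and the sub-model $\hat s_{n,-i}$ on $X_n\setminus\{x_i\}$. With $y_n^\star=\min_{i\le n}s(x_i)$, set
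$$w_{i,n}(x)=\frac{1-e^{-|x-x_i|^2/\rho^2}}{\sum_{j\le n}\big(1-e^{-|x-x_j|^2/\rho^2}\big)},\qquad EEI_n(x)=\sum_{i\le n}w_{i,n}(x)\big(y_n^\star-\hat s_{n,-i}(x)\big)_+ .$$
Starting from at least two distinct points, UP-EGO chooses
$$x_{n+1}\in\arg\max_{\mathbb X}\kappa_n,\qquad \kappa_n=EEI_n+\delta\,\underline d_{X_n}.$$
Throughout, $\delta>0$ is fixed, and $\rho$ is either fixed or equal to $\bar d(X_n)$. The criterion $\kappa_n$ vanishes on $X_n$ [1].

## 3 Convergence above the threshold

### 3.1 Overview

Let $d_j=\underline d_{X_{j-1}}(x_j)$. Given $0<b<\min(\nu,1)$, let $\Phi_n=\sum_{j=2}^nd_j^{-2b}$. If the algorithm avoids a ball, its sub-models must make errors of fixed size at the new points. These errors force $\|\hat s_n\|^2$ to be almost as large as $\Phi_n$. We show that a Hölder objective cannot supply such a norm.

### 3.2 Density of the design

The first lemma lets us sum over the sub-models at a logarithmic cost.

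**Lemma 3.1.** *Let $x_1,\dots,x_n\in\mathbb X$ be distinct. For $\max(i,2)\le j<n$, set*
$$\tilde w_{i,j}=w_{i,j}(x_{j+1})\,\underline d_{X_j\setminus\{x_i\}}(x_{j+1})^2/d_{j+1}^2 .$$
*Then $\sum_i\max_j\tilde w_{i,j}\le C\log^3(2+\Phi_n)$.*

**Lemma 3.2.** *If $s\in C^\alpha(\mathbb R^p)$ and $0<\nu-\alpha<b$, then $\|\hat s_n\|^2\le Cn(\Phi_n/n)^{(\nu-\alpha)/b}$ for any distinct $x_1,\dots,x_n\in\mathbb X$, $n\ge2$.*

**Theorem 3.3.** *Let $\mathbb X\subset\mathbb R^p$ be compact, and let $s\in C^\alpha(\mathbb R^p)$ with $\alpha>\max(\nu-1,0)$. From any initial design, UP-EGO generates a sequence that is dense in $\mathbb X$. Hence $y_n^\star\to\min_{\mathbb X}s$.*

## 4 Failure below the threshold

### 4.1 Overview

In this section $\nu>1$ is not an integer, $q=\lfloor\nu\rfloor$ and $b=\operatorname{dist}(\nu,\mathbb Z)$. We split $\mathbb R^p=\mathbb R^4\oplus U$ orthogonally. Unless stated otherwise, polynomials have degree at most $q$.

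The design will converge to the origin inside $U$. Suppose that the master model has a large spurious slope $M$ there. This slope draws the algorithm to a cluster of diameter about $1/M$, in which a Hölder objective can place responses of size $M^{-\alpha}$. We shape the cluster so that it determines the slope of any function of unit norm to within about $M^{1+\alpha-\nu}$. When $\alpha<\nu-1$, the slope is then so rigid that one more point creates a much larger one, and the process repeats.

### 4.2 Controlling the sub-models

The minimizer must remain unattractive although the norms of the sub-models diverge. Four design points achieve this exactly.

**Lemma 4.1.** *There are a point $x^\star$ and four other points in $\mathbb R^4\setminus\{0\}$, called the outer points, with the following property. Suppose that the design consists of the outer points with zero responses, and of points of $U$ with arbitrary responses. Then every sub-model vanishes at $x^\star$.*

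**Definition 4.2.** A *$\Lambda$-cage at scale $r\le1$* is a finite set $Y\subset U\cap\mathcal B(r)$ such that $\sup_{U\cap\mathcal B(r)}|\pi|\le\Lambda\max_Y|\pi|$ for every polynomial $\pi$.

In the next two lemmas the constants depend on $\Lambda$. From now on, gradients are taken along $U$.

**Lemma 4.3.** *If $g\in\mathcal H$ vanishes on a cage at scale $r$, then $r^{-\nu}g(r\,\cdot)$ has $C^\nu$ norm at most $C\|g\|$ on the unit ball of $U$. In particular, with $\sigma=r^{\nu-1}$ and $x\in U\cap\mathcal B(r)$,*
$$|g(x)|\le Cr^\nu\|g\|,\qquad|\nabla g(x)|\le C\sigma\|g\|,\qquad|\nabla g(x)-\nabla g(0)|\le C\sigma\|g\|(|x|/r)^b .$$

We write $W$ for the master model on a design $S$, and $W_{-z}$ for the sub-model omitting $z$.

**Lemma 4.4.** *Let $8r\le R\le1$. Suppose that $S\cap\mathcal B(r)$ lies in $U$ and contains a cage at scale $r$, and that no point of $S$ has norm in $(r,R)$. Then, for $z\in S$ with $|z|\ge R$ and for $x\in U\cap\mathcal B(r)$,*
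$$|W(x)-W_{-z}(x)|\le C(r/R)^b\,\|W\|\,P(x).$$

### 4.3 The counterexample

**Theorem 4.5.** *Let $\nu>1$ be a non-integer and let $0<\alpha<\nu-1$. There is a dimension $p=p(\nu,\alpha)$ with the following property. For any choice of $\delta$, $\rho$, trend, range and variance allowed in Section 2, there are a countable compact set $\mathbb X\subset\mathbb R^p$, an objective $s\in C^\alpha(\mathbb R^p)$ and a finite initial design such that $\kappa_n$ has a unique maximizer at every step and*
$$y_n^\star=0\ \text{ at every step},\qquad\min_{\mathbb X}s=-1 .$$

For $\nu=5/2$, UP-EGO therefore converges on every $C^2$ objective and fails on some $C^1$ objective.

## 5 Conclusion

For non-integer $\nu>1$, the exponent $\nu-1$ separates convergence from failure when the dimension and the compact design space are arbitrary. Above it, the stability assumptions of [1] can be dropped for Matérn kriging. Below it, no fixed exploration parameter gives a guarantee.

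The counterexample needs a large dimension, a specially built design space and a specially chosen initial design. The threshold may be lower on a cube or in a fixed dimension. The case $\alpha=\nu-1$, sharpness at integer $\nu$, and estimated covariance parameters are not treated here.

## 6 Proofs

### 6.1 Proofs for Section 3

**Proof of Lemma 3.1.** Let $F(\xi)=1-e^{-\xi^2/\rho^2}$ and $d'=\underline d_{X_j\setminus\{x_i\}}(x_{j+1})$.

Suppose first that $d'>2d_{j+1}$. Then $x_i$ is the nearest design point to $x_{j+1}$, and $d'\le C\rho$. This is clear for fixed $\rho$, and follows from $d'\le d_{j+1}+\rho$ when $\rho=\bar d(X_j)$. Hence $F(d_{j+1})(d'/d_{j+1})^2\le CF(d')$, so $\tilde w_{i,j}\le C/(j-1)\le C'/i$. These terms contribute $O(\log n)$.

In the other case, $\tilde w_{i,j}\le4w_{i,j}(x_{j+1})$. For each $i$, choose $j$ maximizing $w_{i,j}(x_{j+1})$. Let $\xi_i=|x_{j+1}-x_i|$, let $\mathcal B_i$ be the ball of radius $\xi_i/4$ about $x_{j+1}$, and let $m_i\geq1$ count the points of $X_j$ outside $\mathcal B_i$. Since $F(\xi/4)\ge F(\xi)/16$, the weight is at most $16/m_i$.

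Fix a block $J<i\le2J$ and a number $m<J/2$. Consider the indices of the block with $m_i\le m$ and with $\xi_i$ in a given interval $[\xi,3\xi/2)$. Each of their balls contains more than half of $X_J$, so any two of them meet. For two such indices $l\le i$, the point $x_l$ is at distance $3\xi_l/4$ from $\mathcal B_l$, which exceeds the diameter of $\mathcal B_i$. Thus $x_l\notin\mathcal B_i$. Taking the largest $i$ shows that there are at most $m$ such indices.

Since $\Phi_n^{-1/(2b)}\le\xi_i\le\operatorname{diam}\mathbb X$, it suffices to use $O(\log(2+\Phi_n))$ intervals. So at most $Cm\log(2+\Phi_n)$ indices of the block have $m_i\le m$. This also holds trivially for $m\ge J/2$. Summing over dyadic $m$ and $J$, and using $n\le C\Phi_n$, gives the result. ∎

**Proof of Lemma 3.2.** Take a Littlewood–Paley decomposition $s=\sum_{l\ge0}s_l$, in which the derivatives of order $j$ of $s_l$ are $O(2^{l(j-\alpha)})$. Let $A_0=X_n$. For $l\ge1$, let $A_l$ be the set of design points having another design point within $2^{-l}$.

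The points $x_j$ with $d_j>2^{-l}$ are $2^{-l}$-separated. If such a point belongs to $A_l$, it is within $2^{-l}$ of a later point $x_i$ with $d_i\le2^{-l}$. A packing argument gives
$$|A_l|\le C\min(n,\,2^{-2bl}\Phi_n).$$

Multiply $s_l$ by a smooth cutoff at scale $2^{-l}$, equal to $1$ on $A_l$ and supported within $2^{-l-1}$ of it. At a point of $A_l\setminus A_{l+1}$, the sum of all these products equals $s_0+\dots+s_l=s+O(2^{-l\alpha})$. Correct this error by a bump of radius $2^{-l-2}$. The result interpolates $s$, so (F2) gives
$$\|\hat s_n\|\le C\sum_l2^{l(\nu-\alpha)}\min(n,\,2^{-2bl}\Phi_n)^{1/2}.$$
Split the sum where $2^{2bl}=\Phi_n/n$. Both parts are geometric, and the bound follows. ∎

**Proof of Theorem 3.3.** Decreasing $\alpha$ if needed, choose $b$ with $0<\nu-\alpha<b<\min(\nu,1)$. Suppose that the sequence is not dense. Then $\kappa_j(x_{j+1})\ge c$ for all $j$, so the points are distinct. By compactness, $d_j\to0$.

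We have $y_j^\star\le s(x_{j+1})+o(1)$ by uniform continuity. Set $\Delta_{i,j}=\hat s_{j+1,-i}-\hat s_{j,-i}$. For large $j$, Jensen's inequality yields
$$c\le\sum_iw_{i,j}(x_{j+1})\,\Delta_{i,j}(x_{j+1})^2 .$$
Since $\Delta_{i,j}$ vanishes on $X_j\setminus\{x_i\}$, (F1) gives $d_{j+1}^{-2b}\le C\sum_i\tilde w_{i,j}\|\Delta_{i,j}\|^2$. For each $i$, orthogonality gives $\sum_{j<n}\|\Delta_{i,j}\|^2\le\|\hat s_{n,-i}\|^2\le\|\hat s_n\|^2$. The two lemmas now imply, for large $n$,
$$(\Phi_n/n)^{1-(\nu-\alpha)/b}\le C\log^3\Phi_n .$$

At most $C\xi^{-p}$ of the $d_j$ exceed $\xi$, so $\Phi_n\ge cn^{1+2b/p}$. Thus $\Phi_n/n\ge c\,\Phi_n^{2b/(p+2b)}$, which is a contradiction. ∎

### 6.2 Proofs of the lemmas of Section 4

**Proof of Lemma 4.1.** View $k$ as a decreasing function of the distance, and define $\Delta(\xi)$ by $2k(\Delta(\xi))=k(0)+k(2\xi)$. Since $\nu>1$, we have $\Delta(\xi)^2\sim2\xi^2$ as $\xi\to0$. For small $\xi$, there are therefore linearly independent $v,v'\in\mathbb R^2$ with
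$$|v|^2=\Delta(\xi)^2-\xi^2,\qquad|v'|^2=\Delta(2\xi)^2-4\xi^2,\qquad v\cdot v'=\Delta(\xi)^2/2 .$$
Indeed, the required cosine tends to $1/2$. Take $x^\star=0$, $\mathbf b_\pm=(\pm\xi,0,v)$ and $\mathbf a_\pm=(0,\pm2\xi,v')$. Then $|\mathbf b_\pm-x^\star|=\Delta(\xi)$, and each $\mathbf a_\pm$ is at distance $\Delta(2\xi)$ from $x^\star$, $\mathbf b_+$ and $\mathbf b_-$.

As $v,v'$ are independent, the five points lie on a sphere centered in $\{0\}\times\mathbb R^2$. Translate its center to the origin. Every point of $U$ is now equidistant from the five points.

Fix a sub-model. It suffices to find weights $c_z$ on the outer points that it retains, with sum $1$, such that
$$\Psi=k(\cdot-x^\star)-\sum c_zk(\cdot-z)$$
vanishes at these points. Then $\Psi$ also vanishes on $U$. The kernel expansion of the sub-model shows that its value at $x^\star$ is $\sum c_zs(z)=0$.

If both $\mathbf b_\pm$ are retained, give them weight $1/2$ each. Otherwise, use the zero-trend kriging weights of $x^\star$ on the three retained outer points. These weights reproduce $k(\cdot-\mathbf a_+)+k(\cdot-\mathbf a_-)$. That function takes the same positive value at all five points, so the weights sum to $1$. ∎

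**Proof of Lemma 4.3.** Let $\mathcal Tg$ be the Taylor polynomial of degree $q$ at $0$. By (F1), $r^{-\nu}(g-\mathcal Tg)(r\,\cdot)$ has $C^\nu$ norm $O(\|g\|)$ on the unit ball. Hence $\mathcal Tg=O(r^\nu\|g\|)$ on the cage, and so on $U\cap\mathcal B(r)$. Equivalence of norms on polynomials concludes. ∎

**Proof of Lemma 4.4.** We first note that
$$\|\chi_r(g-\mathcal Tg)\|\le C\|g\|\qquad(g\in H).\tag{2}$$
To see this, split $g=g_1+g_2$ into frequencies below and above $1/r$. By Cauchy–Schwarz, the derivatives of order $j$ are $O(r^{\nu-j}\|g\|)$ for $g_1$ when $j>\nu$, and for $g_2$ when $j<\nu$. So (F2) handles $\chi_r(g_1-\mathcal Tg_1)$ and $\chi_r\mathcal Tg_2$. After rescaling by $r$, the bound on $\chi_rg_2$ is the boundedness of multiplication by $\chi$ on $H$.

Let $\psi=W-W_{-z}$ and $Y=S\cap\mathcal B(r)$. Then $\|\psi\|\le\|W\|$, $\psi$ vanishes on $Y$, and $\psi\perp V(S)$. Call a finitely supported signed measure on $U\cap\mathcal B(r)$ *balanced* if it annihilates polynomials. We claim that
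$$|\mu(\psi)|\le C(r/R)^b\|\psi\|\quad\text{for balanced $\mu$ with }\|k*\mu\|\le1 .\tag{3}$$

Subtract from $\mu$ its projection, for the norm $\|k*\mu\|$, on the balanced measures carried by $Y$. This leaves $\mu(\psi)$ unchanged. Now $f=k*\mu$ agrees on $Y$ with a polynomial $\pi$.

For non-integer $\nu$, the Bessel series gives $k(x)=A_1(|x|^2)+|x|^{2\nu}A_2(|x|^2)$ with $A_1,A_2$ entire [11, §10.25 and §10.27]. Put $k_1=\chi_{R/8}|x|^{2\nu}A_2(|x|^2)$, $k_2=k-k_1$ and $f_i=k_i*\mu$. Applying (F2) on dyadic shells gives
$$\|\chi_{2r}k_1\|\le Cr^\nu,\qquad\|\partial^jk_2\|\le C_jR^{\nu-j}\quad(j>\nu),$$
where $\partial^j$ is any derivative of order $j$.

The first bound shows that $f_1=O(r^\nu)$ on $\mathcal B(r)$. Also, $f_1$ vanishes outside $\mathcal B(R/2)$. For $g\in H$ of unit norm, put $G(x)=\langle k_2(\cdot-x),g\rangle$. Then $\langle f_2,g\rangle=\mu(\chi_r(G-\mathcal TG))$. The second bound and (F2) give $\|f_2\|\le C(r/R)^{q+1-\nu}$.

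Let $\pi_1=\pi-\mathcal Tf_2$ on $U$, extended to $\mathbb R^p$ by orthogonal projection. On $Y$ it equals $f_1+f_2-\mathcal Tf_2=O(r^\nu)$. By the cage property it is $O(r^\nu(R/r)^q)$ on $\mathcal B(R)$. Hence
$$\tilde f=f_2-\chi_r(f_2-\mathcal Tf_2)+\chi_{R/4}\pi_1$$
has norm $O((r/R)^{q+1-\nu}+(r/R)^{\nu-q})$. It agrees with $f$ on $S$, so $\mu(\psi)=\langle\psi,f\rangle=\langle\psi,\tilde f\rangle$. This proves (3).

By the Riesz theorem, some $g\in H$ with $\|g\|\le C(r/R)^b\|\psi\|$ satisfies $\mu(g)=\mu(\psi)$ for all balanced $\mu$. Thus $\psi=g-\mathcal Tg+\pi_2$ on $U\cap\mathcal B(r)$, for a polynomial $\pi_2$ that we extend as before. The cage gives $\pi_2=O(r^\nu\|g\|)$ on $\mathcal B(r)$. So $\chi_r(g-\mathcal Tg+\pi_2)$ belongs to $V(S)$, has norm $O(\|g\|)$, and equals $\psi$ at $x$. The definition of $P$ concludes. ∎

### 6.3 Proof of Theorem 4.5

We first construct a sequence of points and responses, and then check that UP-EGO follows it. The symbols $S$, $W$ and $P$ always refer to the current design. Responses are zero unless specified.

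#### Parameters

Fix $\alpha<\alpha'<\nu-1$ and $\omega=\frac12\min(b,\nu-1-\alpha')$. For small enough $a>0$, there are integers $K>K'\ge1$ such that
$$\varepsilon=(1+a)^{-K-1/2}\in\Big[\frac\omega{8\nu},\frac\omega{4\nu}\Big],\qquad\varepsilon'=(1+a)^{K-K'+1/4}-1\in\Big[\frac1{4\nu},\frac1{2\nu}\Big],\qquad a<b\varepsilon\varepsilon'.$$
For real $t$, put $M_t=M_0^{(1+a)^t}$. The number $M_0$ is chosen last. Constants do not depend on $t$ or $M_0$, and $o(\cdot)$ refers to $M_0\to\infty$, uniformly in $t\geq0$. Set
$$r_t=\frac1{M_{t-K-1/2}}=M_t^{-\varepsilon},\qquad\ell_t=\frac1{M_{t-K'-1/4}}=r_t^{1+\varepsilon'},\qquad R_t=\frac c{M_{t-K-1}},\qquad\sigma_t=r_t^{\nu-1}.$$
These choices give
$$M_t^{a-\omega}=o(\sigma_{t+1}),\qquad(\ell_t/r_t)^b=o(M_t^{-a}),\qquad a\nu<1 .\tag{4}$$

Let $\tau_t=M_t^{-\iota}$ and $d_t=\tau_t^{-9}/M_t$. We take $\iota>0$ so small that
$$\begin{gathered}\tau_t^{-9}\big((r_t/R_t)^b+r_t^2\big)=o(1),\qquad(d_t/r_t)^b\le\tau_t^6,\\ d_t\le1/M_{t-1/8},\qquad d_t^b+d_t^\nu M_t^{1+\alpha'}=o(M_t^{-\omega}).\end{gathered}\tag{5}$$
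This is possible because each condition holds at $\iota=0$ with a power of $M_t$ to spare. Finally, set
$$L=\lceil\nu/\iota\rceil,\qquad J=4Lq^L,\qquad\beta=\frac1{10(K+1)},\qquad D=\dim U=(K+4)(J+3).$$
Let $A=1+\delta\,|x^\star|$.

#### Layout of the rounds

Round $t\ge1$ inserts the following points, in this order.

| Step | Points | Norms |
|---|---|---|
| 1 | two cages | between $cr_t$ and $r_t$ |
| 2 | $D-1$ anchors | between $cr_t$ and $r_t$ |
| 2 | one backup, if $t\ge2$ | comparable to $\ell_t$ |
| 3 | a forest of at most $J$ points | between $c/M_t$ and $Cd_t$ |
| 4 | one lever $h_t$ | comparable to $1/M_t$ |

The round also defines unit vectors $u_t,e_{t+1}\in U$ and a number $\gamma_t$ comparable to $M_t^{-a}$. The lever is a negative multiple of $v_t=u_t-\gamma_te_{t+1}$.

Writing a norm as $1/M_j$, the index $j$ is a half-integer for cages and anchors, an integer minus $1/4$ for backups, and in $[t-1/8,t]$ for forests and levers, up to constant factors in the norm. These scales are well separated. In particular, no point has norm in $(r_t,R_t)$.

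During round $t$, call a design point *inner* if it lies in $\mathcal B(r_t)$ and is not a cage point or an anchor of that round. Inner points have norm $o(r_t)$. Counting the initial points below, there are fewer than $D-2J-1$ of them.

Every point $x$ of round $t$ will satisfy
$$M_j|x|=o(1)\quad\text{or}\quad u_j\cdot x\ge\beta|x|,\qquad\text{for each }1\le j<t .\tag{6}$$
The first alternative is automatic for forests and levers. For the backup it is automatic when $j<t-K'$. For cages and anchors it is automatic outside $I_t=\{j:\max(1,t-K)\le j<t\}$.

#### Induction hypothesis

Call $g\in\mathcal H$ *almost null* if it vanishes on the design with at most one exception. At the start of round $t$ we require the following.

**(H1)** The design contains two disjoint $\Lambda$-cages at scale $r_{t-1}$, with zero responses.

**(H2)** $\|W\|\le CM_t/\sigma_{t-1}$, $\ \partial_{e_t}W(0)=(1+o(1))M_t$ and $|\nabla W(0)|\le C_0M_t$.

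**(H3)** If $g$ is almost null with $\|g\|\le1$, then $g(0)=o(\sigma_t/M_t)$. Also $\partial_{e_t}g(0)=o(\sigma_t)$, unless the exception is $h_{t-1}$. For $t\ge2$, $\partial_{u_{t-1}}g(0)=o(\gamma_{t-1}\sigma_t)$.

Fix a unit vector $e_1\in U$ and a union $Y_0$ of two disjoint cages at scale $1$ avoiding the origin. The initial design consists of the outer points, the origin, $r_0Y_0$, and the two points $ie_1/M_0$ with responses $iM_1/M_0$, for $i=1,2$.

The function $M_1(e_1\cdot x)\chi_{cr_0}(x)$ interpolates these data. So (F2) and Lemma 4.3 give (H2), with a constant $C_0\ge2$ that is now fixed. An almost null function vanishes at two of the points $0$, $e_1/M_0$, $2e_1/M_0$. Hence (F1) and (4) give (H3).

Within round $t$ we drop the index $t$ from $M,r,\ell,\sigma,\tau,d,e$, and we put $E=M/\sigma$.

#### Step 1: the cages

Let $Q$ be the dimension of the space of polynomials on $U$. We insert $z_1,\dots,z_{2Q}$ with $\varrho_i/2\le|z_i|\le\varrho_i$, where $\varrho_1=r$ and the ratios $\varrho_{i+1}/\varrho_i$ are small constants. Before inserting $z_i$, we maintain, with $G=\nabla W(0)$,
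$$G\cdot e=(1+o(1))M,\qquad|G|\le CM,\qquad|\nabla W-G|\le\beta M/10\ \text{ on }U\cap\mathcal B(\varrho_i).\tag{7}$$
We also maintain $\nabla W(x)=G+o(M)$ for $|x|=o(r)$. For $i=1$, both follow from (H1), (H2) and Lemma 4.3.

For $j\in I_t$, the model vanishes at $0$ and at the inner point $h_j$. Hence $G\cdot u_j=o(M)$. We will see in Step 3 that the $u_j$, $j\in I_t$, are orthonormal up to $o(1)$. Let $v$ be the normalized sum of these vectors and $-G/|G|$. Let $\mathcal B'\subset U$ be the ball with center $\frac34\varrho_iv$ and radius $\beta\varrho_i$. On $\mathcal B'$, property (6) holds and
$$-W\ge\beta M\varrho_i/4,\qquad P\ge c\varrho_i^\nu .$$
The second bound follows by testing with a bump and using (F2).

By (F1), $\varphi_x=\Pi(x)+O(|x|^\nu)$ for a $V(S)$-valued polynomial $\Pi$. Split the indices into the first $Q$ and the last $Q$. Let $\pi_i\ne0$ be a polynomial vanishing at the earlier points of the same group. Choose $z_i\in\mathcal B'$ maximizing
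$$\pi_i^2\,\big(\|\Pi\|^2+\varrho_i^{2\nu}\big).$$
For polynomials of bounded degree, the supremum of a product on $\mathcal B'$ is comparable to the product of the suprema on $U\cap\mathcal B(\varrho_i)$, by scaling and compactness. Therefore
$$|\pi_i|\le C|\pi_i(z_i)|\quad\text{and}\quad P\le CP(z_i)\qquad\text{on }U\cap\mathcal B(\varrho_i).\tag{8}$$

By (1), the Newton function $N$ of $z_i$ is bounded on this ball, and $\|N\|\le C\varrho_i^{-\nu}$. With (F1), $N(\varrho_i\,\cdot)$ is bounded in $C^\nu$ on the unit ball of $U$. Its coefficient in the update is $O(M\varrho_i)$, and $\partial_eN(0)=o(1/r)$ by (H3). So the maintained properties persist if $\varrho_{i+1}/\varrho_i$ is small. We also take this ratio so small that, before the insertion,
$$|W|\le\beta M\varrho_i/10\qquad\text{on }U\cap\mathcal B(\varrho_{i+1}).\tag{9}$$

Normalize the $\pi_i$ in the supremum norm on $U\cap\mathcal B(r)$. In each group, the matrix $(\pi_i(z_j))$ is triangular, with diagonal bounded away from zero by (8). Each group is thus a cage at scale $r$.

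The constants of this step depend only on $k,p,K,C_0$. The other constants in (H1)–(H3) enter only through $o(1)$ terms. Hence one value of $\Lambda$ serves for all rounds.

Denote the resulting model by $W^0$. It satisfies $\|W^0\|\le CE$. From now on, Lemma 4.3 applies at scale $r$ to the master model, to every sub-model and to every almost null function.

#### Step 2: the anchors and the backup

These points will make all sub-models have nearly the same gradient. Let $G=\nabla W^0(0)$. Choose a basis $f_1,\dots,f_{D-1}$ of $U\cap G^\perp$, made of unit vectors and with bounded condition number, such that $u_j\cdot f_i\ge2\beta$ for $j\in I_t$. When $I_t\neq\emptyset$, small perturbations of the normalized projection of $\sum_{j\in I_t} u_j$ will do.

Let $\lambda>0$ be a small constant. Let $\varrho_{2Q+1}\gg\varrho'_1\gg\dots\gg\varrho'_{D-1}$ be constant multiples of $r$. The $i$th anchor is $x=\varrho'_i(f_i+\zeta e)$, where $\zeta$ solves
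$$-W(x)=\lambda E\,P(x).\tag{10}$$
Each such insertion changes $W$ by a function of norm $\lambda E$. So, near the anchors,
$$\nabla W=G+O\big(\lambda M+M(\varrho_1'/r)^b\big).$$
Moreover, $P(0)=0$ and $P$ is $C\sigma$-Lipschitz on $U\cap\mathcal B(r)$. The intermediate value theorem gives a solution with $\zeta=O(\lambda+(\varrho'_1/r)^b)$, and (6) holds. Since $P(x)\ge c(\varrho'_i)^\nu$, the value (10) is at least a constant multiple of $Mr$. We choose the later radii so that, before this insertion, $|W|$ is less than half of that value at the later anchors.

For $t\ge2$, the backup is
$$x=\ell\Big(\sum_{j=\max(1,t-K')}^{t-1}v_j+\zeta e\Big),$$
again subject to (10). The model $W$ and the functions of $V(S)$ vanish at $0$ and at the levers $h_j$ of this sum, and $|h_j|=o(\ell)$. At $\zeta=0$, Lemma 4.3 therefore gives $|W(x)|+EP(x)=O(M\ell(\ell/r)^b)$. So (10) has a solution $\zeta=O((\ell/r)^b)$. Property (6) holds, and $P(x)\ge c\ell^\nu$ by separation of the scales.

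#### Step 3: the forest

Write the current gradient as $\nabla W(0)=mu$, where $u=u_t$ is a unit vector and $m$ is comparable to $M$. As $W(0)=W(h_j)=0$, Lemma 4.3 gives $u_t\cdot u_j=o(1)$ for $j\in I_t$. This supplies the near-orthogonality used in later rounds. Set $\eta=\tau d$ and $\theta=\tau^3d$.

The $i$th point of this step is first *planned* as a point $\bar x_i\in U\cap u^\perp$ of norm $O(d)$. It is inserted at $x_i=\bar x_i+\zeta_iu$, where $\zeta_i$ is chosen so that
$$-W(x_i)=A_i:=4^{J+1-i}A .$$
The first two responses are $y$ and $2y$, with $y=M^{-\alpha'}$.

Every insertion will have $P(x_i)\ge c\sigma\theta$. Granting this for the earlier points, the model has changed by $O(\tau^6E)$ in norm, and
$$\nabla W=mu+O(\tau^6M)\qquad\text{on }U\cap\mathcal B(Cd).\tag{11}$$
So $\zeta_i$ exists and is $O(\tau^6d)$. For $g\in V(S)$, $|\bar x|=O(d)$ and $\zeta=O(\tau^6d)$, we have
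$$g(\bar x+\zeta u)=\nabla g(0)\cdot\bar x+O(\tau^6d\,\sigma\|g\|).\tag{12}$$

*Locking a site.* To lock a site $z$, choose a unit vector $n_z\in U$ orthogonal to:

- $u$ and all inner points;
- the earlier vectors $n_{z'}$ of this step;
- the gradients at $0$ of the earlier Newton functions of this step.

There are fewer than $D$ constraints. Then insert the point planned as $z+\eta n_z$. Sites will be combinations of earlier vectors $n_{z'}$, so the function $(n_z\cdot x)\chi_{cr}(x)\in V(S)$ equals $\eta$ at the new point. Thus $P\ge c\sigma\eta$ there before insertion.

The *ray* of the lock is $\{z-\xi dn_z:0<\xi\le1\}$. After locking, (12) gives
$$P(z-\xi dn_z)=(\xi+\tau)p_z+O(\tau^6d\sigma),\tag{13}$$
where $p_z\ge0$ depends on the current design but not on $\xi$.

*The levels.* At level $0$, lock the site $0$ twice. This starts two trees. At each level $l=1,\dots,L-1$, set $T=1$ and proceed as follows.

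1. While some ray of level $l-1$ has $P(z-Tdn_z)\ge\sigma\theta$, choose one with the largest value, insert the point planned as $z-Tdn_z$, and divide $T$ by $4$.
2. On each ray of level $l-1$, take the $q$ sites $\xi=T/q,2T/q,\dots,T$, and lock them.

By (13), each ray is used at most once in the loop. So $T\geq c$, and at most $J$ points are inserted in all. Again by (13), the sites to be locked satisfy $P\le2\sigma\theta$. On the last rays we mark the sites $\xi=1/q,\dots,1$ without locking them.

*Order of the points.* Let $N_i$ be the Newton function of $x_i$. We claim that
$$N_i(x_j)\le1/3\qquad(i<j).\tag{14}$$
Directions chosen after $x_i$ are orthogonal to $\nabla N_i(0)$. By (12), we may remove them from $\bar x_j$ at a cost $o(1)$. There are two cases.

If $x_i$ is inserted in the loop, what remains is a point with $\xi\le T/4$ on a ray of level $l-1$. By (1), (13) and the choice of the largest value, $|N_i|\le1/4+o(1)$ there.

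If $x_i$ locks a site of level $l$, what remains is a site of that level or a point on an existing ray of that level. At all these sites, $N_i=O(\theta/\eta)=O(\tau^2)$ by (1). Since $N_i$ vanishes at earlier locking points, (12) gives $N_i=O(\tau)$ on their rays. For the new ray, $\eta\,\partial_{n_z}N_i(0)=1+o(1)$, so $N_i\le o(1)$ on it. This proves (14).

Consequently, just before inserting $x_i$, every later forest point satisfies
$$-W(x_j)=A_j+\sum_{l=i}^{j-1}\big(A_l+s(x_l)\big)N_l(x_j)\le\Big(\frac14+\frac49\Big)A_i+o(1).\tag{15}$$

*Rigidity of the slope.* We claim that, once the forest is complete, every almost null $g$ with $\|g\|\le1$ satisfies
$$|\partial_ug(0)|+M|g(0)|\le M^{-\omega}.\tag{16}$$

Apply the implicit function theorem to $W(r\,\cdot)/(Mr)$, using Lemma 4.3. Near the origin, the zero set of $W$ in $U$ is a graph $\bar x+Z(\bar x)u$ over $u^\perp$, and $Z(r\,\cdot)/r$ is bounded in $C^\nu$ on a ball of fixed radius. The origin and the forest points with zero response lie on this graph. For $i=1,2$, the point $x_i$ lies at height $(i+o(1))y/m$ above it.

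Put $\Gamma(\bar x)=g(\bar x+Z(\bar x)u)$. Then $r^{-\nu}\Gamma(r\,\cdot)$ is bounded in $C^\nu$. So, on $\mathcal B(Cd)$, $\Gamma$ is within $O(d^\nu)$ of a polynomial. For a locked site $z$, Lagrange interpolation at $z+\eta n_z$ and at the $q$ sites $z'$ of its ray gives
$$\Gamma(z)=(1+O(\tau))\,\Gamma(z+\eta n_z)+O(\tau)\max_{z'}|\Gamma(z')|+O(d^\nu).$$

Suppose that the exceptional point of $g$ is not in tree $i$. Then the first term on the right vanishes at levels $1,\dots,L-1$ of that tree. Iterating, and using $\tau^L\le d^\nu$, we get $\Gamma(0)=(1+o(1))\Gamma(\bar x_i)+O(d^\nu)$. Since $g(x_i)=0$, this reads
$$g(0)+(i+o(1))\frac ym\,\partial_ug(0)=O\Big(d^\nu+\frac yMd^b\Big).$$
The same relation holds for $i=0$ unless the exception is the origin. So at least two of the three relations hold. Solving them and using (5) proves (16).

*Agreement of the sub-models.* At every stage of Step 3, including its end, we claim that
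$$|W_{-z}(x)-mu\cdot x|\le\tfrac12\beta m|x|+o(1)\qquad(z\in S,\ x\in U,\ |x|=o(r)).\tag{17}$$
Let $\psi=W-W_{-z}$. It is almost null with norm $O(E)$, so $\psi(0)=o(1)$ by (H3). By Lemma 4.3, it suffices to show that $|\nabla\psi(0)|\le\beta m/4$.

If $z$ was inserted after Step 1, kriging without $z$ reproduces $W^0$. Hence $\|\psi\|\le\|W-W^0\|\le C\lambda E$, and $\nabla\psi(0)=O(\lambda M)$.

Otherwise $\psi$ vanishes at the anchors, so
$$\nabla\psi(0)\cdot f_i=O\big(\lambda M+M(\varrho_1'/r)^b\big).$$
Also, $\partial_e\psi(0)=o(M)$. This is (H3) unless $z=h_{t-1}$. In that case $\psi$ vanishes at the origin, at the backup and at the other levers. Therefore
$$\nabla\psi(0)\cdot v_{t-1}=O(M(\ell/r)^b)=o(\gamma_{t-1}M),$$
and the last part of (H3) gives the same conclusion.

The basis $(f_1,\dots,f_{D-1},e)$ has bounded condition number. The constants in these $O(\cdot)$ bounds do not depend on $\lambda$ or $\varrho'_1/r$. Taking both small proves (17).

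#### Step 4: the lever

Let $\varphi'_v\in V(S)$ represent $g\mapsto\partial_vg(0)$. Choose the unit vector $e'=e_{t+1}$ maximizing $\|\varphi'_{e'}\|$. It is an eigenvector of the Gram matrix of these representers, so
$$\nabla\varphi'_{e'}(0)=\|\varphi'_{e'}\|^2e'.$$
Some direction is orthogonal to all inner points. The test function used for locking thus gives $\|\varphi'_{e'}\|\ge c\sigma$.

Put $\gamma_t=m/M_{t+1}$ and insert $h_t=(A/m)(\gamma_te'-u)$. By (11), $-W(h_t)=A+o(1)$ throughout Step 3 and just before this insertion. By (F1), (16) and (4),
$$\varphi_{h_t}=\frac A{M_{t+1}}\big(\varphi'_{e'}+o(\sigma)\big).$$
The updated model therefore has norm $O(M_{t+1}/\sigma)$ and gradient $M_{t+1}(e'+o(1))$ at the origin. This is (H2) for round $t+1$, and (H1) comes from Step 1.

If $g$ is almost null with $\|g\|\le1$ and $g(h_t)=0$, then (16) and (F1) give $\gamma_t\partial_{e'}g(0)=O(M^{-\omega})$. Together with (16) and (4), this proves (H3). The induction is complete.

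#### The design space and the objective

Let $\mathbb X$ consist of $x^\star$, the initial design and all inserted points. Its only accumulation point is the origin, so it is compact.

In round $t$, each of the two points with nonzero response is at distance at least $\eta/2\gg1/M_t$ from the rest of $\mathbb X$. Within the forest, this holds because all other points have a nonpositive coordinate along its locking direction. Outside the forest it follows from the separation of scales.

Realize these responses by translates of $y\chi_{1/M_t}$ and $2y\chi_{1/M_t}$. Their $C^\alpha$ norms are $O(M_t^{\alpha-\alpha'})$, which is summable. Add three smooth bumps, two for the nonzero initial responses and one giving $s(x^\star)=-1$. This defines $s\in C^\alpha(\mathbb R^p)$.

#### UP-EGO follows the sequence

Suppose that it has done so up to some step. Then $y_n^\star=0$, and Lemma 4.1 gives $\kappa_n(x^\star)\le A-1$. On $\mathbb X\cap U$ the distance penalty is $o(1)$.

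Because of the outer points, $\rho$ stays between two positive constants, and $z$ has weight $O(|x-z|^2)$ at $x\in\mathbb X\cap U$. Take $j=t-1$ during Step 1 and $j=t$ afterwards. Only boundedly many design points lie in $\mathcal B(r_j)$, so their total weight on $U\cap\mathcal B(r_j)$ is $O(r_j^2)$. Lemmas 4.3 and 4.4 give, on this ball,
$$EEI_n(x)=(-W(x))_++O\big((r_j/R_j)^b\|W\|P(x)\big)+O\big(r_j^{2+\nu}\|W\|\big).\tag{18}$$

*A cage point $z_i$ is next.* Let $P_l$ be the standard deviation at $z_l$ just before its insertion. Then
$$\|W\|\le CM/\sigma_{t-1}+C\sum_{l<i}Mr/P_l .$$
On $U\cap\mathcal B(\varrho_i)$ we have $P\le C\sigma_{t-1}r$, and $P\le CP_l$ by (8). So $\|W\|P=O(Mr)$. Since $\|W\|\leq CE$ and $a\nu<1$, both errors in (18) are $o(Mr)$. Now $-W(z_i)\ge\beta M\varrho_i/4$, while (9) applies to all later points. Thus $z_i$ is the unique maximizer.

*An anchor is next.* Both errors in (18) are again $o(Mr)$. The choice of the radii $\varrho_i'$ makes this anchor the unique maximizer.

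*The backup is next.* Its value (10) is at least $cE\ell^\nu\ge cMr^{3/2}$, and both errors in (18) are negligible compared with that value. By (6), any later point $x$ satisfies $M|x|=O(\tau^{-9})$ or $u_t\cdot x\ge\beta|x|$. In the second case $W(x)\ge cM|x|$, since the current gradient is within $O(\lambda M)$ of $mu_t$. By Lemma 4.4, the sub-models omitting a point outside $\mathcal B(r)$ are then positive at $x$. In both cases,
$$EEI_n(x)=O(\tau^{-9}+Mr^3)=o(Mr^{3/2}).$$
So the backup is the unique maximizer.

*A forest point or the lever is next.* By (6) and (17), $\kappa_n=o(1)$ at all points of later rounds. At the remaining points of the current round, Lemma 4.4 bounds the error from distant omitted points by $O((r/R_t)^bMd)$. By (17), the nearby omitted points contribute $O(r^2Md)$. Both terms are $o(1)$ by (5), so
$$\kappa_n=(-W)_++o(1).$$
When $x_i$ is next, its value is $A_i+o(1)$, with $A_i\geq4A$. It beats the later forest points by (15), and the lever, whose value is $A+o(1)$. Once the forest is complete, the lever beats all remaining points, including $x^\star$.

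For $M_0$ large, UP-EGO thus selects the constructed points in order and never selects $x^\star$. ∎

## References

[1] M. Ben Salem, O. Roustant, F. Gamboa and L. Tomaso, *Universal prediction distribution for surrogate models*, arXiv:1512.07560, 2015.

[2] A. D. Bull, *Convergence rates of efficient global optimization algorithms*, J. Mach. Learn. Res. 12, 2011.

[3] H. Chen and H. Lam, *Pseudo-Bayesian optimization*, arXiv:2310.09766, 2023.

[4] T. Ehring, M.-P. Vogel and B. Haasdonk, *Escaping the native space of Sobolev kernels by interpolation*, arXiv:2512.07262, 2025.

[5] H.-M. Gutmann, *A radial basis function method for global optimization*, J. Global Optim. 19, 2001.

[6] K. Jetter, J. Stöckler and J. D. Ward, *Error estimates for scattered data interpolation on spheres*, Math. Comp. 68, 1999.

[7] D. R. Jones, M. Schonlau and W. J. Welch, *Efficient global optimization of expensive black-box functions*, J. Global Optim. 13, 1998.

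[8] W. Kahan, *Numerical linear algebra*, Canad. Math. Bull. 9, 1966.

[9] S. Müller and R. Schaback, *A Newton basis for kernel spaces*, J. Approx. Theory 161, 2009.

[10] F. J. Narcowich, J. D. Ward and H. Wendland, *Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions*, Constr. Approx. 24, 2006.

[11] F. W. J. Olver et al., eds., *NIST Handbook of Mathematical Functions*, Cambridge University Press, 2010.

[12] M. L. Stein, *The screening effect in kriging*, Ann. Statist. 30, 2002.

[13] E. Vazquez and J. Bect, *Convergence properties of the expected improvement algorithm with fixed mean and covariance functions*, J. Statist. Plann. Inference 140, 2010.

[14] H. Wendland, *Scattered Data Approximation*, Cambridge University Press, 2005.

[15] T. Wenzel, G. Santin and B. Haasdonk, *Analysis of target data-dependent greedy kernel algorithms: convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy*, arXiv:2105.07411, 2021.

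[16] G. Wynne, F.-X. Briol and M. Girolami, *Convergence guarantees for Gaussian process means with misspecified likelihoods and smoothness*, arXiv:2001.10818, 2020.

[17] D. Yarotsky, *Examples of inconsistency in optimization by expected improvement*, arXiv:1109.1320, 2011.
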